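# Guaranteed Stable Recovery of a Linear Dynamical System Takes $T$, $T^{3/2}$ or $T^2\log T$ Frequencies, Depending on the Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reyhanian and Haupt learn a linear dynamical system of order $n$ by estimating $T$ Markov parameters with stochastic gradient descent (SGD) and solving a linear least-squares problem at $K$ frequencies after each step. We ask which frequencies force the recovered system to be stable, whatever the current iterate is. We show that the smallest possible number is $\lceil (T+n-1)/2\rceil$, attained by the midpoint grid. With fewer frequencies, almost any characteristic polynomial can be returned. The grid proposed with the method differs from the midpoint grid by half a step, yet it needs $K\sim T^{3/2}/\sqrt{48}$. Random frequencies have a sharp threshold at $K\sim T^2\log T/(4\pi^2)$ for every fixed $n\ge2$. For $n=1$ the transition occurs at scale $T^2$ and is governed by the Cramér–von Mises law. The proofs rest on an explicit stability test in terms of the reflection coefficients of the grid.

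## 1 Introduction

A partially observed linear system with $m$ inputs and $p$ outputs evolves as
$$\mathbf h_{t+1}=\mathbf A\mathbf h_t+\mathbf B\mathbf u_t,\qquad \mathbf y_t=\mathbf C\mathbf h_t+\mathbf D\mathbf u_t+\boldsymbol\nu_t,\tag{1}$$
where $\boldsymbol\nu_t$ is measurement noise. Reyhanian and Haupt [1] learn a stable system of this kind in two stages. First, online SGD estimates $T$ Markov parameters. Then the estimated transfer function is evaluated at $K$ points of the unit circle, and $\mathbf A$ and $\mathbf C$ are obtained in Brunovsky form from a linear system of equations. They choose $K=n+pnm$, the number of unknowns, and suggest the points $e^{j\pi(k-1)/K}$.

An online method delivers a model at every step, and anyone who simulates that model needs it to be stable. A bound on the expected parameter error does not provide this. The frequencies, however, are a free design choice. Can they be placed so that the recovered $\hat{\mathbf A}$ is always stable, and how many does this take?

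### 1.1 Relevant Work

**Learning Linear Dynamical Systems.** Oymak and Ozay [2] combine least squares with the Ho–Kalman algorithm. Hardt, Ma and Recht [3] keep gradient iterates stable by projecting onto a convex set of characteristic polynomials. Jongeneel, Sutter and Kuhn [4] project a least-squares estimate onto the stable matrices. We study when the recovery step of [1] needs no such correction.

**Equation-Error Models.** That step is Levy's linearized rational fit [5]. It is also equation-error identification, with the frequency grid in the role of the input spectrum. Mullis and Roberts [6] proved that equation-error models are stable for white input. Söderström and Stoica [7] showed that they can be unstable for colored input. Stability for every plant was extended to autoregressive inputs of low order in [8, 9] and, with one more order, by López-Valcarce and Dasgupta [10]. Conditions on the plant are studied in [11].

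These are the closest results we know. In our notation, the guarantees of [6, 8, 9, 10] concern the case in which all the coefficients $\beta_k$ of Section 3 vanish. They cover the midpoint grid. They apply neither to the grid of [1] nor to random frequencies, however large $K$ is.

### 1.2 Summary of Our Contributions

We prove a lower bound on the size of every grid that guarantees stability, and a stability test valid for arbitrary grids and weights. We then determine the number of frequencies required by three designs, including the leading constants.

| Frequencies $\omega_k$ | Number needed for guaranteed stability | Result |
|---|---|---|
| Arbitrary, with arbitrary weights | at least $\lceil (T+n-1)/2\rceil$ | Theorem 1 |
| Midpoints $\pi(k-\frac12)/K$ | exactly $\lceil (T+n-1)/2\rceil$ | Corollary 2 |
| Left endpoints $\pi(k-1)/K$, as in [1] | $T^{3/2}/\sqrt{48}+O(T)$ | Theorem 3 |
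| Uniformly random, $n\ge2$ | $(1+o(1))\,T^2\log T/(4\pi^2)$ | Theorem 4 |
| Uniformly random, $n=1$ | order $T^2$, with an explicit limit law | Theorem 4 |

*Table 1: Thresholds for fixed order $n$. None depends on $m$ or $p$.*

## 2 Problem Setup

**Notation.** A prime denotes the transpose without conjugation, $\langle\mathbf x,\mathbf y\rangle=\sum_k x_k\bar y_k$, and $j=\sqrt{-1}$. Coordinates are numbered from zero. We write $\|\cdot\|$ for Euclidean and spectral norms and $\rho(\cdot)$ for the spectral radius. The space of polynomials of degree at most $k$ is $\mathcal P_k$. The symbols $O_P$ and $o_P$ denote orders in probability.

**Setup.** In Brunovsky form, the transfer function of (1) is $\mathbf D+\mathbf C\mathbf W(z)/q(z)$, where
$$q(z)=z^n+a_1z^{n-1}+\dots+a_n,\qquad \mathbf W(z)=[\mathbf I_m\ \ z\mathbf I_m\ \cdots\ z^{n-1}\mathbf I_m]'.$$
The eigenvalues of $\mathbf A$ are the roots of $q$. Let $\bar{\mathbf u}_t=[\mathbf u_t'\cdots\mathbf u_{t-T+1}']'$, with $\mathbf u_s=\mathbf 0$ for $s\le0$. From a deterministic start and with step size $\eta>0$, online SGD computes
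$$\hat{\boldsymbol\Theta}_t=\hat{\boldsymbol\Theta}_{t-1}-\eta(\hat{\boldsymbol\Theta}_{t-1}\bar{\mathbf u}_t-\mathbf y_t)\bar{\mathbf u}_t'.\tag{2}$$
For a real estimate $\hat{\boldsymbol\Theta}=[\hat{\mathbf D}\ \mathbf H_1\cdots\mathbf H_{T-1}]$, put $\hat{\mathbf G}(z)=\sum_{i=1}^{T-1}\mathbf H_iz^{-i}$. The recovery step at frequencies $\omega_1,\dots,\omega_K\in[0,\pi]$ is
$$\min_{a_1,\dots,a_n,\mathbf C}\int\|q(z)\hat{\mathbf G}(z)-\mathbf C\mathbf W(z)\|_F^2\,d\mu(z),\qquad \mu=\frac1{2K}\sum_{k=1}^K(\delta_{e^{j\omega_k}}+\delta_{e^{-j\omega_k}}).\tag{3}$$
We minimize over real unknowns, since the weight matrices are real. This amounts to applying the pseudo-inverse of [1] after appending the conjugate equations.

More generally, a *design* is any conjugation-invariant probability measure $\mu$ on the unit circle. Let $M$ be the size of its support, so that $M\le 2K$ in (3). Throughout, $T\ge n+2$ and $M\ge2n$. The second condition is necessary for (3) to have a unique solution when $m=p=1$.

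Consider the estimates $\hat{\boldsymbol\Theta}$ for which (3) has a unique solution. We call the design **safe** if all of them give $\rho(\hat{\mathbf A})<1$, and **unsafe** if one of them gives $\rho(\hat{\mathbf A})>1$. These worst-case notions describe what SGD can actually produce.

**Proposition 1.** *Let the inputs and the noise be independent white Gaussian sequences with positive definite covariances, and let $\hat{\mathbf A}_t$ be recovered from (2). For a safe design, almost surely $\hat{\mathbf A}_t$ is well defined and stable for all $t\ge mT$. For an unsafe design, $\mathbb P(\rho(\hat{\mathbf A}_t)>1)>0$ for every $t\ge mT$.*

All proofs are in the appendices.

## 3 Shift Operator Approach and Stability Analysis

### 3.1 Coarse Grids

A grid that is small compared with $T$ places no constraint on the recovered poles.

**Theorem 1.** *Suppose that $M<T+n-1$. Let $q$ be any real monic polynomial of degree $n$ that vanishes neither at zero nor on the support of $\mu$. Then for some $\hat{\boldsymbol\Theta}$, problem (3) has a unique solution, its residual is zero, and its characteristic polynomial is $q$. In particular, the design is unsafe.*

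### 3.2 Fine Grids

Now assume $M\ge T+n-1$, and set $d=T-1$ and $L=T+n-2$. The monic orthogonal polynomials $\Phi_0,\dots,\Phi_L$ of $\mu$ are real. They satisfy the Szegő recursion [12, §1.5]
$$\Phi_{k+1}(w)=w\Phi_k(w)-\alpha_k\Phi_k^*(w),\qquad \Phi_k^*(w)=w^k\Phi_k(1/w),$$
with reflection coefficients $\alpha_k\in(-1,1)$. Define
$$\beta_k=\operatorname{artanh}\alpha_{n+k}\quad(0\le k\le d-2),\qquad \mathbf R(\beta)=\begin{bmatrix}\cosh\beta&\sinh\beta\\ \sinh\beta&\cosh\beta\end{bmatrix}.$$
For $\mathbf x\in\mathbb C^d$, define $\mathbf S\mathbf x$ and auxiliary numbers $s_k$ by
$$(\mathbf S\mathbf x)_{d-1}=s_{d-1}=0,\qquad \begin{bmatrix}(\mathbf S\mathbf x)_k\\ s_k\end{bmatrix}=\mathbf R(\beta_k)\begin{bmatrix}x_{k+1}\\ s_{k+1}\end{bmatrix}.\tag{4}$$
The matrix $\mathbf S$ is real and strictly upper triangular, with positive superdiagonal. When all $\beta_k$ vanish, it is the shift $\mathbf J$ given by $(\mathbf J\mathbf x)_k=x_{k+1}$.

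**Lemma 1.** *A linear bijection maps each of the $pm$ scalar channels of $(\mathbf H_1,\dots,\mathbf H_{T-1})$ to a vector $\mathbf g_i\in\mathbb R^d$, in such a way that minimizing (3) over $\mathbf C$ leaves the cost $\sum_i\|q(\mathbf S)\mathbf g_i\|^2$. If the solution is unique, then*
$$\rho(\hat{\mathbf A})\le\max_{\mathbf x\in\mathbb C^d,\ \|\mathbf x\|=1}|\langle\mathbf S\mathbf x,\mathbf x\rangle|\le\prod_k\cosh\beta_k.\tag{5}$$

Thus the recovered poles are bounded over all estimates exactly when $M\ge T+n-1$. The product in (5) exceeds one as soon as some $\beta_k\ne0$, so a norm bound cannot prove stability. We need to examine each point of the unit circle separately.

For $|\zeta|=1$, let $\mathbf Z=\operatorname{diag}(\zeta,1)$, and define $\mathbf P,\mathbf Q\in\mathbb C^d$ by
$$\begin{bmatrix}P_k\\ Q_k\end{bmatrix}=\mathbf Z\mathbf R(\beta_0)\cdots\mathbf Z\mathbf R(\beta_{k-1})\begin{bmatrix}1\\0\end{bmatrix}.$$
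Put
$$\mathcal E_\zeta(\mathbf e)=\|\mathbf e\|^2+|\mathbf P'\mathbf e|^2-|\mathbf Q'\mathbf e|^2,\qquad \Gamma_T(\zeta)=\frac1T\sum_{0\le i<k\le T-2}|P_iQ_k-P_kQ_i|^2 .$$

**Theorem 2.** *Suppose that $M\ge T+n-1$.*

*(a) If $\mathcal E_\zeta(\mathbf e)>0$ for all $|\zeta|=1$ and all real $\mathbf e\neq\mathbf 0$, the design is safe. This holds in particular if $\max_\zeta\Gamma_T(\zeta)<1$.*

*(b) If $\Gamma_{T-n+1}(1)>1$ or $\Gamma_{T-n+1}(-1)>1$, the design is unsafe.*

*(c) For $n=1$, the design is safe if and only if $\Gamma_T(1)<1$ and $\Gamma_T(-1)<1$.*

**Corollary 1.** *Let*
$$\Gamma_T^*=\frac1T\sum_{0\le i<k\le T-2}\sinh^2\big(|\beta_i|+\dots+|\beta_{k-1}|\big).$$
*If $\Gamma_T^*<1$, the design is safe. If the $\beta_k$ have constant or alternating signs and $\Gamma^*_{T-n+1}>1$, it is unsafe.*

## 4 Frequency Grids and Recovery of Stable Weight Matrices

### 4.1 Equispaced Frequencies

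The positive half of the next statement is a finite form of the Mullis–Roberts theorem [6]. Its optimality comes from Theorem 1.

**Corollary 2.** *For $\omega_k=\pi(k-\frac12)/K$ and $2K\ge T+n-1$, every unique solution of (3) satisfies $\rho(\hat{\mathbf A})\le\cos(\pi/T)$. No design with fewer than $\lceil(T+n-1)/2\rceil$ frequencies is safe.*

After symmetrization, the grid of [1] consists of the $2K$-th roots of unity, with $1$ counted twice and $-1$ omitted. This one misplaced point changes the order of the threshold.

**Theorem 3.** *The design $\omega_k=\pi(k-1)/K$ is unsafe if*
$$n<K\le\sqrt{(T-n-2)^3/48},$$
*and it is safe if*
$$K\ge\sqrt{T^2(T+12)/48}+\tfrac12(T+n)+1 .$$
*Hence its threshold is $(1+o(1))T^{3/2}/\sqrt{48}$ whenever $n=o(T)$.*

### 4.2 Random Frequencies

Let $F_{\rm CvM}$ be the distribution function of $\sum_{l\ge1}N_l^2/(\pi l)^2$, where the $N_l$ are independent standard normal variables. This is the Cramér–von Mises law.

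**Theorem 4.** *Let $\omega_1,\dots,\omega_K$ be independent and uniform on $[0,\pi]$. Fix $n$ and let $T\to\infty$.*

*(a) Suppose that $n\ge2$. Fix $\varepsilon\in(0,1)$ and put $K_*=T^2\log T/(4\pi^2)$. With probability tending to one, the design is safe if $K\ge(1+\varepsilon)K_*$, and unsafe if $n\le K\le(1-\varepsilon)K_*$.*

*(b) If $n=1$ and $K/T^2\to\kappa\in(0,\infty)$, then $\mathbb P(\text{safe})\to F_{\rm CvM}(2\kappa)^2$.*

For comparison, order $T\log T$ random points already make linear least squares with trigonometric polynomials of degree $T$ well conditioned [13]. Guaranteed stability costs a further factor of $T$. The two cases of Theorem 4 differ because a real pole can leave the disc only at $\pm1$, whereas a conjugate pair has order $T$ nearly independent places to do so.

## 5 Numerical Examples

The following examples have $m=p=1$. They are direct calculations and involve no simulation.

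**A coarse grid.** Take $n=1$, $T=4$ and the suggested $K=2$ points $z=1,j$. The Markov parameters $(3,-2,4)$ give $\hat G(1)=5$ and $\hat G(j)=2+j$. The recovered model is $-5/(z-2)$, which fits both values exactly and is unstable.

**A fine grid.** Take $n=1$, $T=7$, $K=4$ and the Markov parameters $(3,-4,4,-3,2,-1)$. The grid of [1] has $M=7=T+n-1$ and $\Gamma_7(-1)=213/112>1$. It returns the pole $-224/223$. The midpoint grid returns $-48/55$ from the same data.

**A larger system.** One experiment in [1] has $n=30$ and $T=1600$, for which the suggested count is $K=60$. The midpoint grid is safe from $K=815$ on. The grid of [1] is unsafe for $31\le K\le8961$ and safe for $K\ge10089$.

## 6 Concluding Remarks and Future Directions

The number of frequencies that guarantees a stable model is governed by the truncation length $T$, and it is very sensitive to their placement. With $\lceil(T+n-1)/2\rceil$ midpoints, the method of [1] returns stable models without any projection.

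Our results concern guarantees. An unsafe design can still work well when the Markov parameters are accurate, and (5) shows that the violations are small near the thresholds of Theorems 3 and 4. It remains open to estimate the probability in Proposition 1 as a function of $t$. It also remains open to close the gap between parts (a) and (b) of Theorem 2 for arbitrary designs with $n\ge2$.

## Appendix A Stability Analysis

Two ingredients of this appendix are classical. Recursion (4) and identity (6) are those of a lossless lattice filter. Bounding the roots of an extremal polynomial by a numerical range is standard for Arnoldi polynomials and goes back to Fejér.

Put $w=1/z$, $\tilde q(w)=w^nq(1/w)$ and $\mathbf H(w)=\sum_i\mathbf H_iw^{i-1}$. Then (3) is a sum over scalar channels of
$$\int|\tilde qH-N|^2d\mu,$$
where $H\in\mathcal P_{T-2}$ is given and the real polynomial $N\in\mathcal P_{n-1}$ is free.

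### A.1 Proof of Theorem 1

Let $\Omega$ be the real monic polynomial of degree $M$ that vanishes on the support of $\mu$. Since $\deg\tilde q=n$, division gives $\Omega=\tilde qH-N$ with $\deg N<n$ and $\deg H=M-n\le T-2$. Place $H$ in one channel and zero in the others. The cost is then zero.

Suppose that $(\tilde q_1,N_1)$ also has zero cost. Then $\tilde q_1N-\tilde qN_1$ has degree below $2n$ and vanishes at $M\ge2n$ points, so it is zero. Because $\gcd(\tilde q,N)=\gcd(\tilde q,\Omega)=1$, the polynomial $\tilde q$ divides $\tilde q_1$. Comparing degrees and constant terms gives $\tilde q_1=\tilde q$. All numerators are then determined, since $M\ge n$. ∎

### A.2 Proof of Lemma 1

Equip $\mathcal P_L$ with the inner product of $L^2(\mu)$. Let $\Pi$ be the orthogonal projection onto $\mathcal X=\mathcal P_L\ominus\mathcal P_{n-1}$, and let $\mathcal Bf=(f-f(0))/w$. Define $\mathbf S=\Pi\mathcal B|_{\mathcal X}$. Since $\mathcal B$ preserves $\mathcal P_{n-1}$, we have $\Pi\mathcal B=\mathbf S\Pi$. The map $H\mapsto\mathbf g=\Pi(w^nH)$ is a bijection from $\mathcal P_{T-2}$ to $\mathcal X$, and
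$$\Pi(\tilde qH)=\Pi\,q(\mathcal B)(w^nH)=q(\mathbf S)\mathbf g .$$
This gives the stated cost.

We check that $\mathbf S$ obeys (4) in the basis $\phi_n,\dots,\phi_L$ of orthonormal polynomials. For $\mathbf x\in\mathcal X$, let $f=\mathcal B\mathbf x$. Then
$$x_k=\langle wf,\phi_{n+k}\rangle,\qquad(\mathbf S\mathbf x)_k=\langle wf,w\phi_{n+k}\rangle .$$
Set $s_k=\langle wf,\phi^*_{n+k}\rangle$. The normalized Szegő recursion reads
$$[w\phi_{n+k},\ \phi_{n+k}^*]'=\mathbf R(\beta_k)[\phi_{n+k+1},\ \phi^*_{n+k+1}]'.$$
Pairing it with $wf$ gives the recursion in (4). The terminal values vanish because $\deg f<L$ and $\phi_L^*\perp w,\dots,w^L$.

Each $\mathbf R(\beta)$ preserves $|a|^2-|b|^2$ on vectors $[a,b]'$. Summing this identity over $k$ in (4) yields
$$\|\mathbf x\|^2-\|\mathbf S\mathbf x\|^2=|x_0|^2-|s_0|^2.\tag{6}$$
Moreover, $s_0=\sum_k x_{k+1}\sinh\beta_k\prod_{i<k}\cosh\beta_i$. The squares of these coefficients sum to $\prod_k\cosh^2\beta_k-1$. Hence $\|\mathbf S\|\le\prod_k\cosh\beta_k$.

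The normal equations for $q$ are
$$\sum_i\langle q(\mathbf S)\mathbf g_i,r(\mathbf S)\mathbf g_i\rangle=0\qquad\text{for all }r\in\mathcal P_{n-1}.\tag{7}$$
The solution is unique exactly when no nonzero $r\in\mathcal P_{n-1}$ has $r(\mathbf S)\mathbf g_i=\mathbf 0$ for all $i$. Both statements extend to complex $r$ by linearity.

If $q=(z-\lambda)r$ and $\mathbf x_i=r(\mathbf S)\mathbf g_i$, then (7) gives
$$\lambda=\sum_i\langle\mathbf S\mathbf x_i,\mathbf x_i\rangle\Big/\sum_i\|\mathbf x_i\|^2,\tag{8}$$
which proves (5). ∎

### A.3 Two Auxiliary Lemmas

**Lemma 2.** *(a) If $|\zeta|=1$ and $\mathbf e=(\mathbf I-\zeta\mathbf S)\mathbf x$, then $x_0=\mathbf P'\mathbf e$, $s_0=\mathbf Q'\mathbf e$, and $\mathcal E_\zeta(\mathbf e)=2\operatorname{Re}\langle\mathbf e,\mathbf x\rangle$.*

*(b) Let $\mathbf v_i$ be real vectors, and let $z^2+b_1z+b_2$ satisfy the order-two normal equations (7) for them. Suppose that $-b_1/(1+b_2)=\cos\theta$ for a real $\theta$. Put $\zeta=e^{j\theta}$ and $\mathbf e_i=(\mathbf I-2\cos\theta\,\mathbf S+\mathbf S^2)\mathbf v_i$. Then*
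$$\sum_i\mathcal E_\zeta(\mathbf e_i)=2(1-b_2)\sum_i\|(\mathbf I-\cos\theta\,\mathbf S)\mathbf v_i\|^2.\tag{9}$$

*Proof.* (a) By (4),
$$[x_k,s_k]'=\mathbf Z\mathbf R(\beta_k)[x_{k+1},s_{k+1}]'+[e_k,0]',\qquad [x_{d-1},s_{d-1}]=[e_{d-1},0].$$
Iterating gives the formulas for $x_0$ and $s_0$. Also, $2\operatorname{Re}\langle\mathbf e,\mathbf x\rangle=\|\mathbf e\|^2+\|\mathbf x\|^2-\|\mathbf S\mathbf x\|^2$. Now use (6).

(b) Apply (a) to $\mathbf x_i=(\mathbf I-\bar\zeta\mathbf S)\mathbf v_i$. Since $\mathbf e_i$ is real,
$$\mathcal E_\zeta(\mathbf e_i)=2\langle\mathbf e_i,(\mathbf I-\cos\theta\,\mathbf S)\mathbf v_i\rangle.$$
Substitute
$$1-2z\cos\theta+z^2=(z^2+b_1z+b_2)+(1-b_2)(1-z\cos\theta)$$
and sum over $i$. The first term drops out by the normal equations. ∎

The next lemma turns an unstable fit of low order into one of order $n$.

**Lemma 3.** *Let $1\le\ell\le n$, and let $\mathbf v\in\mathbb R^d$ be supported on the first $d-n+\ell$ coordinates. Suppose that $\|r(\mathbf S)\mathbf v\|$ has a unique minimizer among real monic $r$ of degree $\ell$, and that this minimizer has a root of modulus greater than one. Then the design is unsafe.*

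*Proof.* The hypotheses are open in $\mathbf v$, and the residual $\mathbf e=r(\mathbf S)\mathbf v$ is a rational function of $\mathbf v$.

The coordinate $e_0$ is not identically zero. To see this, take $\mathbf v$ to be the unit vector with index $\ell$, which is allowed because $d>n$. Then $\mathbf v,\dots,\mathbf S^\ell\mathbf v$ are independent, $\mathbf S^\ell\mathbf v$ is supported on coordinate zero, and $\langle\mathbf e,\mathbf S^\ell\mathbf v\rangle=\|\mathbf e\|^2>0$. After a small perturbation of the given $\mathbf v$, we may therefore assume that $e_0\ne0$ and $v_{d-n+\ell-1}\ne0$.

The solutions of $\mathbf S^{n-\ell}\mathbf g=\mathbf v$ form a coset of the span of the first $n-\ell$ coordinates. On that span, the map $\mathbf y\mapsto(\langle\mathbf S^i\mathbf y,\mathbf e\rangle)_{0\le i<n-\ell}$ is injective. Indeed, if $i$ is the last index with $y_i\neq0$, then $\langle\mathbf S^i\mathbf y,\mathbf e\rangle$ is a nonzero multiple of $e_0$. The map is thus bijective, and some solution $\mathbf g$ has $\mathbf e\perp\mathbf S^i\mathbf g$ for all $i<n-\ell$.

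The same orthogonality holds for $n-\ell\le i<n$, by the normal equations for $r$. Hence $q=z^{n-\ell}r$ satisfies (7) with $\mathbf g$ in one channel and zero in the others. Finally, $g_{d-1}\neq0$, so $\mathbf g,\dots,\mathbf S^{n-1}\mathbf g$ are independent and the solution is unique. ∎

### A.4 Proof of Theorem 2 and Corollary 1

The Hermitian form $\mathcal E_\zeta$ has at most one nonpositive eigenvalue. Since $|P_k|^2-|Q_k|^2=1$, Lagrange's identity shows that its determinant is
$$(1+\|\mathbf P\|^2)(1-\|\mathbf Q\|^2)+|\langle\mathbf P,\mathbf Q\rangle|^2=T(1-\Gamma_T(\zeta)).\tag{10}$$
It is therefore positive definite on $\mathbb C^d$ exactly when $\Gamma_T(\zeta)<1$.

(a) By Lemma 2(a), positivity of $\mathcal E_{1}$ and $\mathcal E_{-1}$ means that $|\langle\mathbf S\mathbf x,\mathbf x\rangle|<\|\mathbf x\|^2$ for all real $\mathbf x\ne\mathbf 0$. By (8), every real root of $q$ then lies in $(-1,1)$.

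For a nonreal root $\lambda$, write $q=(z^2+b_1z+b_2)r$ with $b_2=|\lambda|^2$ and $|b_1|<1+b_2$. Apply Lemma 2(b) to $\mathbf v_i=r(\mathbf S)\mathbf g_i$. These vectors are not all zero, by uniqueness. Neither are the $\mathbf e_i$, because $\mathbf S$ is nilpotent. So (9) gives $b_2<1$.

(b) For the given sign $\zeta=\pm1$, restrict the real form $\mathcal E_\zeta$ to the first $T-n$ coordinates. By (10), with $T-n+1$ in place of $T$, it is negative at some real $\mathbf e$. The vector $\mathbf v=(\mathbf I-\zeta\mathbf S)^{-1}\mathbf e$ is supported on the same coordinates and satisfies $\zeta\langle\mathbf S\mathbf v,\mathbf v\rangle>\|\mathbf v\|^2$. Lemma 3 applies with $\ell=1$.

(c) For $n=1$, the root is given by (8) with arbitrary real $\mathbf x_i=\mathbf g_i$. Safety is thus equivalent to positivity of $\mathcal E_1$ and $\mathcal E_{-1}$.

For Corollary 1, note that $|\det\mathbf Z\mathbf R(\beta)|=1$. Hence $|P_iQ_k-P_kQ_i|$ is the modulus of the lower left entry of $\mathbf Z\mathbf R(\beta_i)\cdots\mathbf Z\mathbf R(\beta_{k-1})$. Entrywise, this product is dominated by $\mathbf R(|\beta_i|+\dots+|\beta_{k-1}|)$, so $\Gamma_T(\zeta)\le\Gamma^*_T$. At $\zeta=\pm1$, the entry has modulus $|\sinh\sum_{l=i}^{k-1}\zeta^l\beta_l|$. This gives equality at $1$ for constant signs and at $-1$ for alternating signs. ∎

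### A.5 Proof of Proposition 1

The noise contributes $\eta\sum_{s\le t}\boldsymbol\nu_s\tilde{\mathbf u}_s'$ to $\hat{\boldsymbol\Theta}_t$, where
$$\tilde{\mathbf u}_s=(\mathbf I-\eta\bar{\mathbf u}_t\bar{\mathbf u}_t')\cdots(\mathbf I-\eta\bar{\mathbf u}_{s+1}\bar{\mathbf u}_{s+1}')\bar{\mathbf u}_s .$$
Each $\tilde{\mathbf u}_s$ equals $\bar{\mathbf u}_s$ plus a combination of later regressors, so the two families have the same span.

The determinant of $[\bar{\mathbf u}_1\cdots\bar{\mathbf u}_{mT}]$ is a polynomial in the inputs. It is nonzero when the $m$ inputs receive unit impulses at times $1,T+1,\dots,(m-1)T+1$, respectively. It is therefore nonzero almost surely. Consequently, for $t\ge mT$, the iterate is a nondegenerate Gaussian conditionally on the inputs.

Problem (3) has a unique solution, continuous in $\hat{\boldsymbol\Theta}$, wherever its Gram determinant is nonzero. For an unsafe design, the estimates with $\rho(\hat{\mathbf A})>1$ thus form a nonempty open set, which has positive probability.

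A safe design has $M\ge T+n-1$ by Theorem 1. Any channel with $g_{d-1}\ne0$ then gives uniqueness, so the Gram determinant is a nonzero polynomial in $\hat{\boldsymbol\Theta}$. It vanishes with probability zero at each $t\geq mT$. ∎

## Appendix B Equispaced Frequencies

### B.1 Proof of Corollary 2

The moments of $\mu$ of orders $1,\dots,2K-1$ vanish, and $L<2K$. Hence $\mathbf S=\mathbf J$. For a unit vector $\mathbf x$, the sum $\sum_k|x_k||x_{k+1}|$ is at most the largest eigenvalue of $(\mathbf J+\mathbf J')/2$, which is $\cos(\pi/T)$. Now apply (5). The second claim follows from Theorem 1 and $M\le2K$. ∎

### B.2 Proof of Theorem 3

Here $\mu$ is the uniform measure on the $2K$-th roots of unity plus $(\delta_1-\delta_{-1})/(2K)$, and $M=2K-1$. By Theorem 1, we may assume that $M\ge T+n-1$. The hypothesis of the safety claim implies this inequality.

**Reflection coefficients.** Let $\Sigma_e$ and $\Sigma_o$ be the sums of the even-indexed and odd-indexed coefficients of $\Phi_k$. For $l<k$, orthogonality to $w^l$ says that the coefficient of $w^l$ equals
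$$-\frac{\Phi_k(1)-(-1)^l\Phi_k(-1)}{2K}.$$
This is $-\Sigma_o/K$ for even $l$ and $-\Sigma_e/K$ for odd $l$. Summing the coefficients gives
$$\begin{aligned}k=2i:&\quad \Sigma_e=1-i\Sigma_o/K,&\Sigma_o&=-i\Sigma_e/K,\\ k=2i+1:&\quad \Sigma_e=-(i+1)\Sigma_o/K,&\Sigma_o&=1-i\Sigma_e/K.\end{aligned}$$
Since $\alpha_{k-1}=-\Phi_k(0)=\Sigma_o/K$, we obtain
$$\alpha_{2i}=\frac K{K^2-i(i+1)},\qquad\alpha_{2i-1}=-\frac i{K^2-i^2}.\tag{11}$$
The signs alternate, so both halves of Corollary 1 apply.

**Unsafe range.** We have $\alpha_{2i}\ge1/K$, so any $l$ consecutive values $|\beta_k|$ sum to at least $(l-1)/(2K)$. Put $D=T-n-1$. The stated range is empty unless $D\ge2$, and then
$$\Gamma^*_{T-n+1}\ge\frac{\sum_{u=0}^{D-1}(D-u)u^2}{4K^2(D+2)}=\frac{D^2(D^2-1)}{48K^2(D+2)}>\frac{(D-1)^3}{48K^2}\ge1 .$$

**Safe range.** Put $\vartheta=(T+n)/(2K)$. By (11), two consecutive values $|\alpha_{n+k}|$ sum to at most
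$$\frac{1+\vartheta}{K(1-\vartheta^2)}=\frac1{K(1-\vartheta)}.$$
The function $\operatorname{artanh}$ is superadditive, and $\operatorname{artanh}(1/x)\le1/(x-1)$. So two consecutive values $|\beta_k|$ sum to at most $b=1/(K-\frac12(T+n)-1)$. By convexity of $\sinh$,
$$\Gamma_T^*\le\frac1T\sum_{l=1}^{T-2}(T-1-l)\sinh^2\frac{(l+1)b}2\le\frac T{12}\sinh^2\frac{Tb}2 .$$
The hypothesis gives $Tb/2\le\sqrt{12/(T+12)}$. This is less than $\operatorname{arsinh}\sqrt{12/T}$, because $\operatorname{arsinh}u>u/\sqrt{1+u^2}$ for $u>0$. Therefore $\Gamma_T^*<1$. ∎

## Appendix C Random Frequencies

### C.1 Linearization

Let $\mu_i=\int w^id\mu$ and $\Lambda_k(w)=\sum_{i=1}^k\mu_iw^i$. Put $\delta=\max_{k\le L}\|\Lambda_k\|_\infty$, with the supremum taken on the unit circle.

**Lemma 4.** *If $\delta\log T$ is below a suitable absolute constant, then uniformly in $k$ and $\zeta$,*
$$P_k=\zeta^k+O(\delta^2\log T),\qquad Q_k=\zeta^k\sum_{i=1}^k\mu_{n+i}\zeta^{-i}+O(\delta^2\log T).$$
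*Moreover, $\|\mathbf S-\mathbf J\|=O(\sum_{i=1}^L\mu_i^2)$.*

*Proof.* Let $\mathcal D_k$ be the Fourier projection onto $w,\dots,w^k$. Its norm is $O(\log T)$ on $L^\infty$ and one on $L^2$ of the uniform measure. Write $\Phi_k^*=1+U$. Orthogonality to $w,\dots,w^k$ reads
$$U+\Lambda_k+\mathcal D_k[U(\Lambda_k+\bar\Lambda_k)]=0 .$$
It follows that $\|U\|_\infty\le2\delta$, that $\|U\|_2\le2\|\Lambda_k\|_2$, and that $U=-\Lambda_k+O(\delta^2\log T)$. Also,
$$1\ge\prod_{i<k}(1-\alpha_i^2)=\int|\Phi_k|^2d\mu=\int\Phi_k^*\,d\mu\ge1-2\sum_{i=1}^k\mu_i^2\ge1-2\delta^2.\tag{12}$$

Let $\Psi_k$ and $\psi_k$ be the monic and normalized polynomials with reflection coefficients $-\alpha_i$. They satisfy $\Psi_k^*=(1+2\Lambda_k)\Phi_k^*$ modulo $w^{k+1}$ [12, §3.2]. Hence $\Psi_k^*=1+2\Lambda_k+U+2\mathcal D_k[\Lambda_kU]$. Together with (12), this gives
$$\phi_k^*=1-\Lambda_k+O(\delta^2\log T),\qquad\psi_k^*=1+\Lambda_k+O(\delta^2\log T).$$

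Evaluate all polynomials at $w=\bar\zeta$, and put
$$\mathbf F_k=\begin{bmatrix}\phi_k&\psi_k\\ \phi_k^*&-\psi_k^*\end{bmatrix}.$$
The Szegő recursion gives $\mathbf F_{n+k}=\mathbf Z\mathbf R(\beta_k)\mathbf F_{n+k+1}$ and $\det\mathbf F_k=-2w^k$. Thus $[P_k,Q_k]'$ is the first column of $\mathbf F_n\mathbf F_{n+k}^{-1}$:
$$P_k=\tfrac12\zeta^{n+k}(\phi_n\psi^*_{n+k}+\psi_n\phi^*_{n+k}),\qquad Q_k=\tfrac12\zeta^{n+k}(\phi_n^*\psi^*_{n+k}-\psi_n^*\phi^*_{n+k}).$$
Substituting the expansions, with $\phi_n=w^n\overline{\phi_n^*}$ and $\psi_n=w^n\overline{\psi_n^*}$, proves the first two claims.

Finally, (12) gives $\|\boldsymbol\beta\|^2=O(\sum_i\mu_i^2)$. By (4), $|s_k|=O(\|\boldsymbol\beta\|\|\mathbf x\|)$ and
$$(\mathbf S\mathbf x)_k-x_{k+1}=(\cosh\beta_k-1)x_{k+1}+s_{k+1}\sinh\beta_k.$$
Hence $\|\mathbf S-\mathbf J\|=O(\|\boldsymbol\beta\|^2)$. ∎

### C.2 Gaussian Approximation

Assume that $K/T^2$ is bounded below by a positive constant. Let $F_K$ be the empirical distribution function of the $\omega_k/\pi$. By the Komlós–Major–Tusnády theorem [14], it can be coupled with a Brownian bridge $B$ so that
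$$\sup_t|F_K(t)-t-K^{-1/2}B(t)|=O_P(\log K/K).$$
The variables $\xi_i=\sqrt2\int_0^1\cos(i\pi t)\,dB(t)$, $i\ge1$, are independent standard normal. Put $\sigma=(2K)^{-1/2}$.

For $k\le L$ and $|w|=1$, the function $t\mapsto\sum_{i=1}^kw^i\cos(i\pi t)$ has total variation $O(T\log T)$. This follows from Bernstein's inequality in $L^1$ and the $L^1$ bound for Dirichlet kernels. Integration by parts therefore gives, uniformly in $k$ and $w$,
$$\Lambda_k(w)=\sigma\sum_{i=1}^k\xi_iw^i+O_P(\log^2T/T).$$
A union bound over $k$ and a net of the circle shows that the Gaussian sums are uniformly $O_P(\sqrt{T\log T})$. So $\delta=O_P(\sqrt{\log T/T})$, and Lemma 4 yields
$$P_k=\zeta^k+O_P\Big(\frac{\log^2T}T\Big),\quad Q_k=\sigma\zeta^kX_k+O_P\Big(\frac{\log^2T}T\Big),\quad X_k=\sum_{i=1}^k\xi_{n+i}\zeta^{-i}.\tag{13}$$
Let $X_{\rm av}$ be the average of $X_0,\dots,X_{d-1}$. Put $Y_k(\zeta)=\zeta^k(X_k-X_{\rm av})$ and $\chi=\sigma X_{\rm av}$. Then, uniformly in $\zeta$,
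$$\chi=o_P(1),\qquad\|\mathbf Q-\chi\mathbf P-\sigma\mathbf Y\|=o_P(1).\tag{14}$$

We have $Y_k=\sum_{i=1}^{d-1}V_{ki}\zeta^{k-i}\xi_{n+i}$, where $V_{ki}=\mathbb 1\{i\le k\}-(d-i)/d$. Summing cosines gives the singular value decomposition $\mathbf V=-\sum_{l=1}^{d-1}\tau_l\mathbf c_l\mathbf d_l'$, with
$$\mathbf c_l(k)=\sqrt{\tfrac2d}\cos\frac{\pi l(k+\frac12)}d,\quad\mathbf d_l(i)=\sqrt{\tfrac2d}\sin\frac{\pi li}d,\quad\tau_l=\frac1{2\sin(\pi l/2d)}\le\frac d{2l}.\tag{15}$$

Define the norm $\|\mathbf Y\|_{\mathbb R}=\max\{|\mathbf Y'\mathbf e|:\mathbf e\in\mathbb R^d,\ \|\mathbf e\|=1\}$, and let $Y_{\max}=\sup_\zeta\|\mathbf Y(\zeta)\|_{\mathbb R}$. Each $\mathbf Y(e^{j\theta})'\mathbf e$ is a trigonometric polynomial of degree below $T$. Bernstein's inequality thus gives
$$\|\mathbf Y(e^{j\theta})-\mathbf Y(e^{j\tilde\theta})\|_{\mathbb R}\le T|\theta-\tilde\theta|\,Y_{\max}.\tag{16}$$

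**Lemma 5.** $Y_{\max}^2\le(1+o_P(1))\,T^2\log T/(2\pi^2)$.

*Proof.* Fix $\zeta=e^{j\theta}$. Then $\|\mathbf Y\|_{\mathbb R}$ is a seminorm of the Gaussian vector $\boldsymbol\xi=(\xi_{n+i})_i$. Its mean is at most $(\sum_l\tau_l^2)^{1/2}=O(T)$, and its Lipschitz constant is at most $\tau_1\sim T/\pi$.

We claim that this constant is at most $(1+o(1))T/(2\pi)$, uniformly over $|\sin\theta|\ge T^{-7/8}$. For real unit vectors $\mathbf e$ and $\boldsymbol\xi$,
$$|\mathbf Y'\mathbf e|\le\sum_l\tau_l\Big|\sum_ke_k\zeta^k\mathbf c_l(k)\Big|\,\Big|\sum_i\xi_{n+i}\zeta^{-i}\mathbf d_l(i)\Big| .$$
Fix $l_0$. For $l,l'\le l_0$, summation by parts gives $\sum_k\zeta^{2k}\mathbf c_l(k)\mathbf c_{l'}(k)=O(l_0/(d|\sin\theta|))=o(1)$. So the $2l_0$ vectors $(\zeta^{\pm k}\mathbf c_l(k))_k$ are asymptotically orthonormal. Since $\mathbf e$ is real, its coefficients for the two signs have equal moduli. Hence
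$$\sum_{l\le l_0}\Big|\sum_ke_k\zeta^k\mathbf c_l(k)\Big|^2\le\tfrac12+o(1).$$
The same holds for $\boldsymbol\xi$ and the $\mathbf d_l$. By Cauchy–Schwarz, the Lipschitz constant is at most $(\frac12+o(1))\tau_1+d/(2l_0)$. As $l_0$ is arbitrary, the claim follows.

Take a net of $O(T\log T)$ angles with mesh $1/(T\log T)$. Only $O(T^{1/8}\log T)$ of them have $|\sin\theta|<T^{-7/8}$. By Gaussian concentration, a $\lambda$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.

Choose $t=(1+\gamma)T\sqrt{\log T/(2\pi^2)}$ for a fixed $\gamma>0$. For large $T$, the probability is at most $T^{-1/4}$ at the exceptional angles and at most $T^{-1-\gamma}$ at the others. A union bound and (16) complete the proof. ∎

### C.3 Proof of Theorem 4(a)

**Safe range.** By (14) and Cauchy–Schwarz, uniformly over $\zeta$ and real $\mathbf e$,
$$|\mathbf Q'\mathbf e|^2\le\big(\sigma^2Y_{\max}^2+o_P(1)\big)\big(\|\mathbf e\|^2+|\mathbf P'\mathbf e|^2\big).$$
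By Lemma 5, the first factor is at most $K_*/K+o_P(1)$. This is below one with probability tending to one, so Theorem 2(a) applies.

**Unsafe range.** Almost surely $M=2K$. If $2K<T+n-1$, Theorem 1 applies, so we may assume that $K\to\infty$. A design that is unsafe for a shorter truncation length is also unsafe for $T$, because appending zero Markov parameters does not change (3). Replacing $T$ by the smallest length that satisfies the hypothesis, we may assume that $K\sim(1-\varepsilon)K_*$.

Since $\mathbb E\sum_{i=1}^L\mu_i^2=L/(2K)$, Lemma 4 gives
$$\|\mathbf S-\mathbf J\|=o_P(1/d).\tag{17}$$

*Step 1: A test vector.* Fix a nonzero real $f\in C_c^\infty(0,1)$, to be chosen close to $f_0(t)=\sin\pi t$ in the Sobolev space $H^1$. Denote its derivative by $\dot f$. For $\theta\in[\pi/3,2\pi/3]$ and $\zeta=e^{j\theta}$, put
$$v_k=f(k/d)\cos k\theta,\qquad e_k^\circ=d^{-1}\dot f(k/d)\operatorname{Re}[\zeta^{-k}(\zeta^{-2}-1)].$$
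All estimates in this step are uniform in $\theta$.

Riemann sums, with summation by parts for the oscillating terms, show that
$$\|\mathbf e^\circ\|^2=(2+o(1))\,d^{-1}\sin^2\theta\,\|\dot f\|_2^2.\tag{18}$$
Together with (17), they also show that the Gram matrix of $\mathbf v,\mathbf S\mathbf v$ has both eigenvalues of order $d$. Since $\int f\dot f=0$, the products $\langle\mathbf e^\circ,\mathbf v\rangle$ and $\langle\mathbf e^\circ,\mathbf J\mathbf v\rangle$ are $o(1)$.

Taylor's formula and (17) give
$$\|(\mathbf I-2\cos\theta\,\mathbf S+\mathbf S^2)\mathbf v-\mathbf e^\circ\|=o_P(d^{-1/2}).$$
So $z^2-2z\cos\theta+1$ satisfies the order-two normal equations for $\mathbf v$ up to $o_P(1)$. Their exact solution $z^2+b_1z+b_2$ therefore has $b_1=-2\cos\theta+o_P(1/d)$ and $b_2=1+o_P(1/d)$.

Define $\tilde\theta\in(0,\pi)$ by $\cos\tilde\theta=-b_1/(1+b_2)$. Put $\tilde\zeta=e^{j\tilde\theta}$ and $\mathbf e=(\mathbf I-2\cos\tilde\theta\,\mathbf S+\mathbf S^2)\mathbf v$. Then $\tilde\theta-\theta=o_P(1/d)$ and $\|\mathbf e-\mathbf e^\circ\|=o_P(d^{-1/2})$.

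By Lemma 2(a), $\mathbf P(\tilde\zeta)'\mathbf e$ is coordinate zero of $(\mathbf I-\tilde\zeta^{-1}\mathbf S)\mathbf v$. Since $v_0=v_1=0$ for large $d$, it is $o_P(d^{-1/2})$ by (17). Using (14), (16) and $\sigma Y_{\max}=O_P(1)$, we conclude that
$$\mathcal E_{\tilde\zeta}(\mathbf e)=\|\mathbf e^\circ\|^2-\sigma^2|\mathbf Y(\zeta)'\mathbf e^\circ|^2+o_P(1/d).\tag{19}$$

*Step 2: Choice of the angle.* Restrict to the angles $\theta=4\pi l/d$, with integer $l$, that lie in $[\pi/3,2\pi/3]$. There are $d/12+O(1)$ of them. Uniformly in $i$ and $\theta$,
$$\frac1d\sum_k\dot f(k/d)V_{ki}=-f(i/d)+O(1/d),\qquad\frac1d\sum_k\dot f(k/d)\zeta^{2k}V_{ki}=O(1/d).$$
Put $Z_f(\theta)=\sum_if(i/d)\xi_{n+i}\zeta^{-i}$. Then $\mathbf Y(\zeta)'\mathbf e^\circ$ equals $\frac12(1-\zeta^{-2})Z_f(\theta)$ plus a centered Gaussian variable of variance $O(1/d)$. Uniformly over our angles,
$$|\mathbf Y(\zeta)'\mathbf e^\circ|=\sin\theta\,|Z_f(\theta)|+o_P(1).\tag{20}$$

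The vectors $(e^{j\pi ai/d})_{0\le i<d}$ are mutually orthogonal for odd $a\in(-d,d)$. At $\theta=4\pi l/d$, the variable $Z_{f_0}(\theta)$ and its conjugate involve only $a=\pm(4l\pm1)$. Hence the $Z_{f_0}(\theta)$ are independent circular complex Gaussians of variance $d/2=d\|f_0\|_2^2$. Their largest modulus is $(1+o_P(1))\|f_0\|_2\sqrt{d\log d}$.

A union bound gives $\max_\theta|Z_{f-f_0}(\theta)|\le(2+o_P(1))\|f-f_0\|_2\sqrt{d\log d}$. By (18) and (20), at the best angle,
$$\frac{\sigma^2|\mathbf Y(\zeta)'\mathbf e^\circ|^2}{\|\mathbf e^\circ\|^2}\ge\frac{d^2\log d}{4K}\cdot\frac{(\|f_0\|_2-2\|f-f_0\|_2)^2}{\|\dot f\|_2^2}-o_P(1).$$
The first factor tends to $\pi^2/(1-\varepsilon)$. The second tends to $1/\pi^2$ as $f\to f_0$ in $H^1$. We fix $f$ so that the limiting product exceeds one.

Then (19) is negative with probability tending to one, and (9) gives $b_2>1$. The order-two fit of $\mathbf v$ thus has a root outside the closed disc. For large $d$, the last $n$ coordinates of $\mathbf v$ vanish, so Lemma 3 with $\ell=2$ shows that the design is unsafe. ∎

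### C.4 Proof of Theorem 4(b)

For $\zeta=\pm1$, estimate (13) gives
$$\Gamma_T(\zeta)=\frac{\sigma^2}T\sum_{i<k}|X_k-X_i|^2+o_P(1)=\frac{\sigma^2d}T\|\mathbf Y(\zeta)\|^2+o_P(1).$$
By (15), $\|\mathbf Y(\pm1)\|^2=\sum_l\tau_l^2(N_l^\pm)^2$, where $N_l^\pm=\sum_i(\pm1)^i\mathbf d_l(i)\xi_{n+i}$.

For each sign, the $N_l^\pm$ are independent standard normal. For fixed $l$ and $l'$, the covariance $\sum_i(-1)^i\mathbf d_l(i)\mathbf d_{l'}(i)$ of $N_l^+$ and $N_{l'}^-$ tends to zero. Also $\tau_l/T\to1/(\pi l)$, and the bound $\tau_l/T\le1/(2l)$ controls the tails of the sums in expectation.

Therefore $(2\kappa\Gamma_T(1),\,2\kappa\Gamma_T(-1))$ converges in distribution to a pair of independent variables with the continuous distribution function $F_{\rm CvM}$. Theorem 2(c) completes the proof. ∎
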